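# Data Allocation for Switching Time Series with Many Sources: Sharp Conditions for Emergent Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In on-line, unsupervised learning of a *switching* time series, predictors compete for the incoming data and are trained on the data they win. Kehagias and Petridis proved that two predictors specialize in two independently activated sources, provided that the allocation process is Markovian. For more sources they gave a heuristic argument. We prove convergence for any finite number of sources, for dependent or periodic switching, and without the Markov assumption. For *parallel* allocation, flat or hierarchical, every source almost surely settles on one predictor, and we find the exact level of interference between sources which is needed to keep them apart. For *serial* allocation of three or more sources along a finite chain, correct allocation is guaranteed if and only if the bound on the error probabilities is summable. We also determine the order of growth of the number of misallocated blocks in the parallel case.

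## 1 Introduction

A *switching time series* is produced by several sources which take turns in generating the observations. When the active source is hidden, the observations must be divided among the models while the models are still being trained. This is the *data allocation* problem.

Competition between predictors is a well established approach to it [7, 14, 15]. For linear sources, particular algorithms have been shown to converge locally [4] or, with two components, globally [10]. The closest work to ours is that of Kehagias and Petridis [7, 15], which is not tied to a model class. They assume that a predictor's chance of winning a block depends on the composition of the training sets, and they prove that *two* predictors specialize in *two* sources [7, Theorems 1–4]. For many sources they argue heuristically [7, Section 5.3]: a suitable partition of the sources is postulated, and misallocated data of vanishing proportion are disregarded. We know of no later proof for that case.

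The present paper strengthens their theorems in the following ways.

1. The number of sources is arbitrary, and the partition of the sources is derived instead of postulated.
2. Switching may be dependent or periodic, and allocation probabilities may depend on the entire past.
3. The conditions for correct allocation are accompanied by converses. In particular, a vanishing proportion of misallocated data is *not* always harmless.
4. The number of misallocated blocks is estimated.

Several ideas in the proofs come from elsewhere. Our potential function is of the kind used for Hopfield networks [5] and potential games [13]. The idea that each change of preference is an improvement is the *improvement principle* of Monderer and Sela [12]; see also [1]. Deducing localization from a uniform lower bound on its probability is standard for reinforced processes [11], and the borderline case uses Lamperti's Lyapunov function method [8].

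Related convergence theorems exist for reinforced urns with specified transition laws [2, 3, 9, 11, 16, 17]. For deterministic best-response dynamics, convergence to a pure equilibrium is known in regular potential games, from almost every initial condition [18]. These results do not cover our setting, where transition probabilities are only known within bounds and degenerate cases must be included.

Section 2 states the problem and Section 3 describes the allocation schemes. Section 4 contains the theorems and Section 5 the conclusions. All proofs are in the Appendix.

## 2 The Data Allocation Problem

Data blocks $Y_1,Y_2,\dots$ are observed. Block $t$ is generated by a hidden source $Z_t\in\{1,\dots,K\}$, where $K\ge2$, and its final destination is a predictor $J_t$. We use two filtrations:

$$\mathcal F_t=\sigma(Z_1,J_1,\dots,Z_t,J_t),\qquad \mathcal F_t^*=\mathcal F_t\vee\sigma(Z_1,Z_2,\dots).$$

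Allocation probabilities will be conditioned on $\mathcal F^*_{t-1}$, so that the source sequence is treated as given in advance.

Fix frequencies $\pi_1,\dots,\pi_K>0$ with sum one, and put

$$\Delta_{t,n}=\sum_{i=1}^K\bigl|\#\{t<s\le t+n: Z_s=i\}-\pi_i n\bigr|.$$

Our assumption on the switching is the following.

**C0.** For every $\eta>0$ there are a positive integer $B$ and a number $q>0$ such that, for all $t\ge0$,
$$\Pr(\Delta_{t,n}\le B+\eta n\text{ for all }n\mid\mathcal F_t)\ge q\quad\text{a.s.}$$

We call the switching *independent* if $Z_{t+1}$ is independent of $\mathcal F_t$ and has law $\pi$. This is the case analyzed in [7].

Condition **C0** holds more generally when $Z_t$ is a function of an irreducible finite Markov chain which the allocation does not influence: apply the ergodic theorem from each initial state. Hence it covers slow switching and the periodic switching used in the experiments of [7].

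Throughout, $\delta,\varepsilon:[0,\infty)\to(0,1]$ are nonincreasing functions and $\varepsilon(r)\to0$ as $r\to\infty$.

## 3 Data Allocation Schemes

### 3.1 Parallel Data Allocation

The predictors are the $M$ non-root vertices of a finite rooted tree, in which each inner vertex $u$ has $m_u\ge2$ children. A block starts at the root. The children of the current vertex compete for it, and the winner adds it to its training set and becomes the current vertex. This continues until a leaf $J_t$ is reached. We write $v\preceq j$ when $v$ lies on the path from the root to the leaf $j$, endpoints included.

The tree is called *large enough* if $\sum_u(m_u-1)\ge K-1$ along every path from the root to a leaf. There are two main examples.

1. The *flat* scheme has one level of at least $K$ predictors.
2. The *hierarchical* scheme is a complete binary tree of depth at least $K-1$. This is the recursive scheme of [7, Section 5.3], with all levels running from the start.

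In both cases it suffices to know an upper bound on $K$.

### 3.2 Serial Data Allocation

There are $m$ predictors, with $K\le m\le\infty$. A block is offered to predictors $1,2,\dots$ in turn until one accepts it. If $m$ is finite, predictor $m$ accepts every block offered to it.

### 3.3 Obstacles to Specialization

With two sources, specialization is described by a single random walk. With more sources, one source may drive another away from its predictor, the displaced source may dislodge a third, and so on. It must be shown that this ends.

A second obstacle is that an otherwise idle predictor is trained entirely on misallocated data. However rare such data are, they may make the predictor unavailable to the source which needs it.

## 4 Convergence Results

### 4.1 Many Sources, Parallel Data Allocation

#### 4.1.1 The Processes

Let $N_t^{iv}$ be the number of source $i$ blocks given to predictor $v$ up to time $t$. Let $G$ be a symmetric $K\times K$ matrix with positive diagonal. The entry $G_{il}$ measures the effect of training on one source $l$ block upon performance on source $i$. The *specialization* of $v$ in source $i$ and its *lag* are

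$$X_t^{iv}=\sum_l G_{il}N_t^{lv},\qquad D_t^{iv}=\max_w X_t^{iw}-X_t^{iv},$$

where $w$ ranges over $v$ and its siblings. The basic example is

$$X_t^{iv}=N_t^{iv}-\gamma\sum_{l\ne i}N_t^{lv}.\tag{1}$$

An *assignment* $h$ is a map from sources to leaves. A *contest* of $h$ is a triple $a=(i,v,w)$, where $v\preceq h(i)$ and $w\ne v$ is a sibling of $v$. The *lead* in this contest, and the smallest lead of $h$, are

$$L_t^a=X_t^{iv}-X_t^{iw},\qquad \Lambda_t(h)=\min\{L_t^a: a\text{ a contest of }h\}.$$

If every block followed $h$, the lead would grow at the rate

$$\mu^a(h)=r^{iv}(h)-r^{iw}(h),\qquad\text{where}\quad r^{iv}(h)=\sum_{l:\,v\preceq h(l)}G_{il}\pi_l .$$

We call $\mu^a(h)$ the *drift*. The assignment is *stable* if all its drifts are nonnegative, and *strictly stable* if they are all positive.

#### 4.1.2 The Assumptions

**C1.** Given $\mathcal F^*_{t-1}$, and given that block $t$ reaches the parent of $v$, the probability that $v$ wins it lies between $\delta(D)$ and $\varepsilon(D)$, where $D=D_{t-1}^{Z_tv}$.

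Thus a predictor which lags far behind rarely wins, while a predictor with bounded lag retains some chance. Within these bounds the probabilities are arbitrary. One example is the *softmax* rule, with probabilities proportional to $\exp(X^{iv})$.

For two sources, two predictors and $\gamma=1$ in (1), the specialization process of [7] is

$$X_t=(N_t^{11}-N_t^{21})+(N_t^{22}-N_t^{12})=X_t^{11}-X_t^{12}=X_t^{22}-X_t^{21}.\tag{2}$$

Their conditions A0–A2 then imply **C1**, provided no allocation probability equals one. That proviso is removed in Section 4.2.

The second assumption will be needed only to keep sources apart.

**C2.** $G_{il}\le-\sqrt{G_{ii}G_{ll}}$ for all $i\ne l$.

This expresses limited predictor capacity: foreign data do at least as much harm as native data do good. It has the form of the Lotka–Volterra condition for competitive exclusion. In example (1) it reads $\gamma\ge1$.

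#### 4.1.3 Convergence Results

The first theorem holds for every tree and does not use **C2**.

**Theorem 1.** *Assume **C0** and **C1**.*

1. *With probability one there is a unique assignment $H$ such that $\Lambda_t(H)\to\infty$. It is stable, and for all $i,v$,*
$$\lim_{t\to\infty}N_t^{iv}/t=\pi_i\,\mathbf 1(v\preceq H(i)).\tag{3}$$
2. *$\Pr(H=h)>0$ for every strictly stable $h$.*
3. *If the switching is independent and $r\varepsilon(r)\to0$, then $H$ is almost surely strictly stable.*
4. *Let $E_t=\#\{s\le t:J_s\ne H(Z_s)\}$. Almost surely on the event that $H$ is strictly stable, $E_t=O\bigl(\sum_{n=0}^t\varepsilon(n)\bigr)$. If $\sum_n\delta(n)=\infty$, then almost surely $\liminf_t E_t/\sum_{n=0}^t\delta(n)>0$.*

So no source stays divided between predictors or migrates forever. Under the hypotheses of part 3, the possible limits are exactly the strictly stable assignments. For a strictly stable limit, part 4 gives finitely many errors when $\varepsilon$ is summable, and the exact order of $E_t$ when $\delta$ and $\varepsilon$ are comparable.

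Symmetry of $G$ cannot simply be omitted. Take two predictors, $\pi_1=\pi_2$, $G_{11}=G_{22}=1$ and $G_{12}=-G_{21}=2$. Then no assignment is stable, whereas under **C1** a limit of the form (3) must be stable.

The next theorem says when different sources reach different leaves.

**Theorem 2.** *Assume **C0** and **C1**, and let the tree be large enough.*

1. *Suppose that **C2** holds, together with at least one of the following:*

   *(a) $\pi_i\sqrt{G_{ii}}\ne\pi_l\sqrt{G_{ll}}$ for every pair $i\neq l$ for which equality holds in **C2**;*

   *(b) the switching is independent and $r\varepsilon(r)\to0$.*

   *Then $H$ is almost surely one-to-one, and*
$$\Pr\left(\lim_{t\to\infty}\frac{N_t^{l\,H(i)}}{N_t^{i\,H(i)}}=0\ \text{ for all } l\ne i\right)=1.\tag{4}$$
   *In the flat scheme $H$ is also strictly stable.*

2. *If **C2** fails, there is a nonempty open set of frequency vectors for which $H$ has positive probability of not being one-to-one, whatever the switching and the allocation rule.*

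For example (1) the threshold is therefore $\gamma=1$. Above it, allocation is always asymptotically correct. Below it, allocation fails with positive probability for some frequencies.

The model of [7] lies exactly on the threshold. There, correct allocation holds if the frequencies are distinct or if (b) holds. The exponent in (b) cannot be lowered.

**Theorem 3.** *Take four equally frequent sources with independent switching, the flat scheme with four predictors, and (1) with $\gamma=1$. For every $0<\beta<1$ there is a rule satisfying **C1** with $\varepsilon(r)=(1+r)^{-\beta}$ for which $\Pr(H(1)=H(2))>0$.*

### 4.2 Two Sources, Arbitrary Switching

For two sources and two predictors, neither **C0** nor a tail condition is needed.

**Theorem 4.** *Let $X_t$ be given by (2), and suppose that for all $t$*
$$\Pr(X_{t+1}=X_t+1\mid\mathcal F_t)\ge\delta(|X_t|),\qquad \Pr(|X_{t+1}|<|X_t|\mid\mathcal F_t)\le\varepsilon(|X_t|).$$
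*Then, with probability one, $X_t/t\to1$ or $X_t/t\to-1$.*

In the first case $N_t^{12}+N_t^{21}=o(t)$, and in the second $N_t^{11}+N_t^{22}=o(t)$. Conditions A0–A2 imply the hypotheses, so this contains Theorems 1 and 2 of [7].

### 4.3 Many Sources, Serial Data Allocation

#### 4.3.1 The Processes

The counts $N_t^{ij}$ are as before. Specialization is now measured against the strongest rival source:

$$X_t^{ij}=N_t^{ij}-\max_{l\ne i}N_t^{lj}.$$

For $K=2$, the process $X_t^{11}$ is the one used in [7, Section 5.2].

#### 4.3.2 The Assumptions

For $j<m$, let $\varphi$ be the probability that predictor $j$ accepts block $t$, given $\mathcal F^*_{t-1}$ and given that the block is offered to it. Put $x=X_{t-1}^{Z_tj}$.

**D1.** $\varphi\ge1-\varepsilon(x)$ if $x>0$, and $\varphi\le\varepsilon(-x)$ if $x<0$.

**D2.** $\varphi\ge\delta(|x|)$. Unless the switching is independent, also $\varphi\le1-\delta(|x|)$.

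For $K=m=2$ and independent switching, these follow from conditions B0–B2 of [7].

#### 4.3.3 Convergence Results

**Theorem 5.** *Assume **C0**, **D1** and **D2**.*

1. *With probability one there is a source $i$ such that $N_t^{l1}/t\to\pi_l\mathbf 1(l=i)$ for all $l$.*
2. *If $\sum_n\varepsilon(n)<\infty$, then with probability one there is a permutation $\sigma$ of the sources such that, for $j=1,\dots,K$, all but finitely many blocks of source $\sigma(j)$ go to predictor $j$.*

Part 1 contains Theorems 3 and 4 of [7]. Part 2 applies also to $m=\infty$, where $K$ need not be known: exactly $K$ predictors receive infinitely many blocks.

For a finite chain, summability is also necessary for the guarantee.

**Theorem 6.** *Let $3\le K\le m<\infty$, let the switching be independent, and let $\sum_n\varepsilon(n)=\infty$. There is a rule $\varphi=\varphi(x)$, satisfying **D1** with this $\varepsilon$ and **D2** with some $\delta$, under which with positive probability all blocks of sources $2,\dots,K$ go to predictor $m$.*

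## 5 Conclusions

The two-source theory of [7] extends to many sources, with the following qualifications.

1. Parallel allocation always converges. Whether it separates the sources is governed by **C2**.
2. Exactly on the threshold, tied frequencies and slowly decaying error probabilities can prevent separation.
3. Serial allocation along a finite chain is guaranteed to separate three or more sources precisely when the error bound is summable.

Like the conditions of [7], assumptions **C1**, **D1** and **D2** describe the combined behavior of sources, predictors and training. We have not verified them for a particular neural network. It also remains to treat nonsymmetric $G$, and the threshold case with tied frequencies under dependent switching.

## Appendix: Proofs

We use two theorems of Lévy [19, Sections 14.2 and 12.15].

- *Zero–one law.* If $A\in\mathcal F_\infty$, then $\Pr(A\mid\mathcal F_t)\to\mathbf 1_A$ a.s. Hence, for fixed $c>0$, $A$ holds a.s. on the event that $\Pr(A\mid\mathcal F_t)\ge c$ infinitely often.
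- *Conditional Borel–Cantelli lemma.* Consider adapted events with one-step conditional probabilities $p_t$. Almost surely, finitely many occur if $\sum p_t<\infty$; otherwise their number up to time $t$ is asymptotic to $\sum_{s\le t}p_s$.

Applying the zero–one law to the event $\{\limsup_n\Delta_{0,n}/n\le\eta\}$ shows that **C0** implies $\Delta_{0,n}=o(n)$ a.s.

### A.1 Three Lemmas

**Lemma 1.** *Let $\xi_1,\xi_2,\dots\in\{0,1\}$ be adapted to $(\mathcal G_n)$, let $e_n=\xi_1+\dots+\xi_n$, and let $\theta\le\infty$ be a stopping time. Let $d,p>0$ and $n_0\ge0$, and suppose that*

- *for $n\le n_0$, $\Pr(\xi_n=0\mid\mathcal G_{n-1})\ge d$;*
- *for $n>n_0$, $\Pr(\xi_n=1\mid\mathcal G_{n-1})\le p$ on $Q_n=\{\theta\ge n,\ e_{n-1}\le1+2p(n-1)\}$.*

*Then $\Pr(e_n\le1+2pn\text{ for all finite }n\le\theta\mid\mathcal G_0)\ge d^{n_0}/2$.*

*Proof.* Put $e'_n=\sum_{n_0<k\le n}\xi_k\mathbf 1_{Q_k}$. For $n\ge n_0$, the process $2^{e'_n}(1+p)^{-(n-n_0)}$ is a nonnegative supermartingale starting at one. Given $\mathcal G_{n_0}$, it stays below 2 with probability at least $1/2$. In that case $e'_n\le1+2pn$ for all $n$.

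If also $e_{n_0}=0$, induction gives $e_n=e'_n$ for $n_0\le n\le\theta$. Finally, $\Pr(e_{n_0}=0\mid\mathcal G_0)\ge d^{n_0}$. ∎

We turn to the parallel scheme. Let $\Gamma=\max|G_{il}|$, so that one block changes any lead by at most $\Gamma$. Given $h$, call block $s$ an *error* if $J_s\ne h(Z_s)$. If blocks $t+1,\dots,t+n$ contain $e_n$ errors, then every contest $a$ of $h$ satisfies

$$|L^a_{t+n}-L^a_t-n\mu^a(h)|\le\Gamma\Delta_{t,n}+2\Gamma e_n.\tag{5}$$

For $R\ge0$, **C1** gives

$$\Pr(\text{block }s\text{ is an error}\mid\mathcal F^*_{s-1})\le M\varepsilon(R)\quad\text{if }\Lambda_{s-1}(h)\ge R,\tag{6}$$

$$\Pr(\text{block }s\text{ is not an error}\mid\mathcal F^*_{s-1})\ge\delta(R)^M\quad\text{if }\Lambda_{s-1}(h)\ge-R.\tag{7}$$

For each depth $k$ define

$$\Phi_k(h)=\sum_{v\text{ at depth }k}\ \ \sum_{i,l:\ v\preceq h(i),\ v\preceq h(l)}\pi_i\pi_lG_{il}.$$

Order the vectors $\Phi(h)=(\Phi_1(h),\Phi_2(h),\dots)$ lexicographically. Call a contest $a=(i,v,w)$ of $h$ *weak* if $\mu^a(h)<\pi_iG_{ii}$. A contest which is not weak has positive drift.

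**Lemma 2.** *Let $a=(i,v,w)$ be a weak contest of $h$. If $h'$ is obtained from $h$ by moving source $i$ to any leaf $j$ with $w\preceq j$, then $\Phi(h')>\Phi(h)$. If moreover $R\ge0$, $\Lambda_s(h)\ge-R$ and $L_s^a\le R$, then $j$ can be chosen so that $\Lambda_s(h')\ge-2R$.*

*Proof.* Let $v$ have depth $k$. The move leaves $\Phi_1,\dots,\Phi_{k-1}$ unchanged. By symmetry of $G$,

$$\Phi_k(h')-\Phi_k(h)=\bigl(2\pi_ir^{iw}(h)+\pi_i^2G_{ii}\bigr)-\bigl(2\pi_ir^{iv}(h)-\pi_i^2G_{ii}\bigr)=2\pi_i\bigl(\pi_iG_{ii}-\mu^a(h)\bigr)>0.$$

To choose $j$, descend from $w$, always to a child with the largest specialization in $i$ at time $s$. The leads of source $i$ below depth $k$ are then nonnegative. At depth $k$, for each sibling $w'$ of $w$,

$$X_s^{iw}-X_s^{iw'}=(X_s^{iv}-X_s^{iw'})-L_s^a\ge-2R.$$

All other contests of $h'$ are contests of $h$. ∎

**Lemma 3.** *Let $\mathcal S$ be a set of contests of $h$ with positive drifts, and let $R\ge0$. There are $c>0$ and $R'\ge0$ with the following property. For every $t$, on $\{\Lambda_t(h)\ge-R\}$, with probability at least $c$ given $\mathcal F_t$, one of the following occurs:*

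*(α) at some time $s\ge t$, $\Lambda_s(h)\ge-R'$ and a contest of $h$ outside $\mathcal S$ has lead at most $R'$;*

*(β) $\Lambda_s(h)\ge-R'$ for all $s\ge t$, and $L_s^a\to\infty$ for all $a\in\mathcal S$.*

*Proof.* Let $\nu>0$ be a lower bound for the drifts in $\mathcal S$. Put $\eta=\nu/(4\Gamma)$ and $p=\nu/(16\Gamma)$, and take $B,q$ from **C0**. Choose $R_1\ge0$ with $M\varepsilon(R_1)\le p$. Put $R_2=R+\Gamma B+2\Gamma$, and choose $n_0$ with $\nu n_0/2\ge R_1+R_2$.

Work on the $\mathcal F_t^*$-measurable event that $\Lambda_t(h)\ge-R$ and $\Delta_{t,n}\le B+\eta n$ for all $n$. Let $\mathcal G_n=\mathcal F^*_{t+n}$, and let $\xi_n$ indicate that block $t+n$ is an error. Let $\theta$ be the first $n\ge0$ such that a contest of $h$ outside $\mathcal S$ has lead at most $R_1$ at time $t+n$. By (5),

$$e_n\le1+2pn\quad\Longrightarrow\quad L^a_{t+n}\ge-R_2+\nu n/2\ \text{ for all }a\in\mathcal S.\tag{8}$$

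The first hypothesis of Lemma 1 holds with $d=\delta(R+\Gamma n_0)^M$, by (7). For $n>n_0$, on $Q_n$ we have $\Lambda_{t+n-1}(h)\ge R_1$, by (8) and the definition of $\theta$. So the second hypothesis follows from (6).

Thus, with probability at least $d^{n_0}/2$ given $\mathcal F_t^*$, the conclusion of (8) holds for all finite $n\le\theta$. Up to and including time $t+\theta$, the leads outside $\mathcal S$ are at least $\min(-R,R_1-\Gamma)\ge-R_2$. With $R'=\max(R_1,R_2)$, we obtain (α) if $\theta<\infty$ and (β) otherwise. By **C0**, we may take $c=qd^{n_0}/2$. ∎

### A.2 Proof of Theorem 1

Let $A_h=\{\Lambda_t(h)\to\infty\}$. These events are disjoint, because two different assignments have a pair of contests with opposite leads.

*Part 1.* Fix $h$ and integers $R,u\ge0$. Apply Lemma 3 with $\mathcal S$ the set of contests of $h$ which are not weak. Let $W$ be the event that every $h'$ with $\Phi(h')>\Phi(h)$ satisfies

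$$\Lambda_s(h')\to-\infty\qquad\text{and}\qquad\Lambda_s(h')<-2R'\ \text{ for all }s\ge u.$$

Let $t\ge u$. On $W$, alternative (α) is impossible by Lemma 2.

On $W$, alternative (β) implies $A_h$. Otherwise some weak contest would have lead at most $R''$ infinitely often, for some finite $R''\ge R'$. By Lemma 2, one of the finitely many $h'$ with larger potential would then have $\Lambda_s(h')\ge-2R''$ infinitely often, contrary to $W$.

Hence $\Pr(A_h\cup W^c\mid\mathcal F_t)\ge c$ on $\{\Lambda_t(h)\ge-R\}$. By the zero–one law, $A_h$ holds a.s. on

$$W\cap\{\Lambda_t(h)\ge-R\text{ infinitely often}\}.\tag{9}$$

Every sample path belongs to one of the countably many events (9). Indeed, at every time some assignment has $\Lambda_t\ge0$: let each source descend through children of largest specialization. So the finite set of $h$ with $\limsup_t\Lambda_t(h)>-\infty$ is nonempty. Take a member with largest $\Phi$, then take $R$ and finally $u$ large enough. This proves that $H$ exists.

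On $A_h$, the conditional error probabilities tend to zero by (6). The number of errors up to time $t$ is therefore $o(t)$, which gives (3). By (5), on $A_h$ we have

$$L_t^a/t\to\mu^a(h)\quad\text{for every contest }a\text{ of }h.\tag{10}$$

Since the leads tend to $+\infty$, $H$ is stable.

*Part 2.* Apply Lemma 3 with $t=R=0$ and with $\mathcal S$ the set of all contests of $h$. Only (β) is possible.

*Part 3.* Let $h$ be stable, and suppose that the set $\mathcal A$ of its contests with zero drift has $k\ge1$ elements. We show that $\Pr(A_h)=0$. For $x\in(0,\infty)^{\mathcal A}$ put

$$f(x)=\sum_a 1/x_a,\qquad V(x)=f(x)^{-1/2},\qquad\lambda=\min_ax_a=x_{a^*}.$$

Then $1/\lambda\le f\le k/\lambda$, and $0\le\partial_aV=\tfrac12f^{-3/2}x_a^{-2}\le\tfrac12\lambda^{-1/2}$. By the Cauchy–Schwarz inequality, the second derivative of $V$ in a direction $y$ is

$$\tfrac34f^{-5/2}\Bigl(\sum_a\frac{y_a}{x_a^2}\Bigr)^2-f^{-3/2}\sum_a\frac{y_a^2}{x_a^3}\ \le\ -\tfrac14f^{-3/2}\sum_a\frac{y_a^2}{x_a^3}.$$

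Suppose $\lambda\ge2\Gamma$ and $|y_a|\le\Gamma$ for all $a$. On the segment from $x$ to $x+y$ we have $f\le2k/\lambda$, and coordinate $a^*$ is at most $2\lambda$. Taylor's formula gives a constant $c_1>0$ such that

$$V(x+y)-V(x)\le\nabla V(x)\cdot y-c_1\lambda^{-3/2}y_{a^*}^2.\tag{11}$$

Let $x_t=(L_t^a)_{a\in\mathcal A}$, let $\lambda_t$ be its smallest coordinate, and let $y=x_{t+1}-x_t$. Consider the condition

$$\Lambda_t(h)=\lambda_t\ge R,\tag{12}$$

where $R\ge2\Gamma$ and $M\varepsilon(R)\le1/2$.

If block $t+1$ always followed $h$, independence of the switching would make each $y_a$ have conditional mean $\mu^a(h)=0$. So under (12), inequality (6) gives $|\mathrm E(y_a\mid\mathcal F_t)|\le2\Gamma M\varepsilon(\lambda_t)$. Also, if $a^*$ is a contest of source $i$, then $y_{a^*}=G_{ii}$ with conditional probability at least $\pi_i/2$. By (11), for some $c_2>0$,

$$\mathrm E\bigl(V(x_{t+1})-V(x_t)\mid\mathcal F_t\bigr)\le\lambda_t^{-3/2}\bigl(k\Gamma M\lambda_t\varepsilon(\lambda_t)-c_2\bigr).$$

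Fix $R$ so large that the right side is negative under (12).

Let $\tau_u$ be the first $t\ge u$ at which (12) fails. On $\{\tau_u>u\}$, the process $V(x_{t\wedge\tau_u})$, $t\ge u$, is a nonnegative supermartingale, so it has a finite limit a.s.

On $A_h$, (10) shows that $\lambda_t=o(t)$ while the leads outside $\mathcal A$ grow linearly. Hence $\tau_u=\infty$ for some $u$. But on $A_h$ we also have $V(x_t)\ge(\lambda_t/k)^{1/2}\to\infty$. Therefore $\Pr(A_h)=0$.

*Part 4.* Let $h$ be strictly stable. On $A_h$, (6) and (10) bound the conditional error probability at all large times $t$ by $M\varepsilon(ct)$, for some $c>0$. For any $h$, this probability is at least $\delta(\Gamma t)$, because no lag exceeds $\Gamma t$.

For a positive nonincreasing function $g$ and fixed $c>0$, the sums $\sum_{n=0}^tg(cn)$ and $\sum_{n=0}^tg(n)$ are within constant factors of each other. Both claims now follow from the conditional Borel–Cantelli lemma. ∎

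### A.3 Proof of Theorem 2

Put $\omega_i=\pi_i\sqrt{G_{ii}}$. Say that $v$ *carries* source $i$ if $v\preceq h(i)$.

*Part 1.* Let $h$ be stable. Suppose that $v$ carries two sources $i\ne l$ while a sibling $w$ carries none. By **C2**,

$$0\le\mu^{(i,v,w)}(h)=r^{iv}(h)\le G_{ii}\pi_i+G_{il}\pi_l\le\sqrt{G_{ii}}\,(\omega_i-\omega_l).$$

The same holds with $i$ and $l$ exchanged. Hence $\omega_i=\omega_l$, equality holds in **C2** for this pair, and the drift is zero. This contradicts (a). Under (b), it has probability zero for $h=H$, by Theorem 1(3).

So, for $H$, whenever a child of $u$ carries two or more sources, each of its siblings carries at least one. That child then carries at least $m_u-1$ fewer sources than $u$. A leaf carrying two or more sources would therefore carry at most $K-\sum_u(m_u-1)\le1$ of them, a contradiction. Thus $H$ is one-to-one, and (4) follows from (3).

In the flat scheme, the drifts of a one-to-one assignment are $\pi_iG_{ii}-r^{iw}(h)\ge\pi_iG_{ii}>0$.

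*Part 2.* Suppose $G_{il}>-\sqrt{G_{ii}G_{ll}}$. When $\omega_i=\omega_l$, both $G_{ii}\pi_i+G_{il}\pi_l$ and $G_{ll}\pi_l+G_{il}\pi_i$ are positive. Taking the remaining frequencies small, we obtain a nonempty open set of $\pi$ on which both exceed $\Gamma(1-\pi_i-\pi_l)$.

For such $\pi$, choose $h$ with largest $\Phi$ subject to $h(i)=h(l)$. The contests of $i$ and $l$ have positive drifts by the choice of $\pi$. No contest of another source is weak, by Lemma 2 and maximality. So $h$ is strictly stable, and Theorem 1(2) applies. ∎

### A.4 Proof of Theorem 3

Let $h(1)=h(2)=1$ and $h(3)=h(4)=2$. Put $\alpha=1/(1+\beta)\in(1/2,1)$ and $\delta(r)=e^{-r}/4$.

Define *reference probabilities* for a source $i$ block at time $t$ as follows. The block goes to each of predictors 3 and 4 with probability $t^{\alpha-1}/4$. It goes to predictor $3-h(i)$ with probability $t^{-2}/4$. Otherwise, with probability at least $1/4$, it goes to $h(i)$.

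Our rule uses the reference probabilities whenever they satisfy the bounds of **C1** for all four sources at the current counts. At other times it uses softmax, whose probabilities lie between $e^{-D}/4$ and $e^{-D}\le(1+D)^{-\beta}$. So the rule satisfies **C1**.

Consider first the process which always uses the reference probabilities. Almost surely, for every $i$,

$$N_t^{i3}\sim N_t^{i4}\sim\frac{t^\alpha}{16\alpha},\qquad N_t^{i,\,3-h(i)}=O(1),\qquad\Delta_{0,t}=o(t^\alpha),$$

the last because $\alpha>1/2$. Consequently

$$X_t^{i\,h(i)}=o(t^\alpha),\qquad X_t^{i3}\sim X_t^{i4}\sim-\frac{t^\alpha}{8\alpha},\qquad X_t^{i,\,3-h(i)}\sim-\frac t2.$$

For large $t$ the lag of $h(i)$ is zero. At the lags of predictors 3 and 4, $\varepsilon$ is asymptotic to $(8\alpha)^\beta t^{\alpha-1}$. At the remaining lag it is of order $t^{-\beta}$. At these three lags, $\delta$ decays faster than any power of $t$. So the reference probabilities satisfy the bounds of **C1** for all large $t$.

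Hence, for some $u$, the reference process has positive probability of satisfying the bounds at all times after $u$ and of satisfying (3) with $h$. Under our rule every history of length $u$ has positive probability. Afterwards the two processes have the same transition probabilities for as long as the bounds are satisfied. So the same event has positive probability under our rule, and $\Pr(H=h)>0$. ∎

### A.5 Proof of Theorem 4

Choose an integer $R\ge1$ with $\varepsilon(R)\le1/8$. Suppose $|X_t|\ge R+2$, and let $\xi_n$ indicate that $|X|$ decreases at time $t+n$. If $e_n\le1+n/4$, then

$$|X_{t+n}|=|X_t|+n-2e_n\ge R+n/2.$$

Lemma 1, with $\mathcal G_n=\mathcal F_{t+n}$, $p=1/8$, $n_0=0$ and $\theta=\infty$, shows that $|X_s|\to\infty$ with conditional probability at least $1/2$.

If $|X_t|<R+2$, then $2R+4$ consecutive upward steps lead to the previous case. They have conditional probability at least $\delta(3R+6)^{2R+4}$.

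By the zero–one law, $|X_t|\to\infty$ a.s. The sign of $X_t$ is then eventually constant. The conditional probability of a decrease of $|X_t|$ tends to zero, so there are $o(t)$ decreases up to time $t$. ∎

### A.6 Proof of Theorem 5

Fix $j<m$, a nonempty set $I$ of sources, and an integer $u\ge0$. Let $W$ be the event that, for all $s>u$, block $s$ is offered to predictor $j$ exactly when $Z_s\in I$. Let $A$ be the event that $X_t^{ij}\to\infty$ for some $i\in I$.

*Claim: $A$ holds almost surely on $W$.*

It suffices to bound $\Pr(A\cup W^c\mid\mathcal F_t)$ below, uniformly in $t\ge u$. We may assume that $W$ has not been violated by time $t$. Then $N_t^{lj}\le u$ for $l\notin I$. So a source $i\in I$ with largest $N_t^{ij}$ has $X_t^{ij}\ge-u$.

Put $\rho=\min_l\pi_l$, $\eta=\rho/4$ and $p=\rho/8$. Take $B,q$ from **C0**, and an integer $R\ge1$ with $\varepsilon(R)\le p$.

Let $\xi_n$ indicate a *wrong decision* by predictor $j$ at time $t+n$, meaning that it rejects a source $i$ block or accepts another block. Let $\theta$ be the first $n\ge1$ such that block $t+n$ violates $W$. On the event in **C0**, if $n<\theta$ and $e_n\le1+2pn$, then

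$$X^{ij}_{t+n}\ge X_t^{ij}+(\pi_in-B-\eta n)-e_n\ge X_t^{ij}-B-1+\rho n/2.\tag{13}$$

We always have $X^{lj}\le-X^{ij}$ for $l\ne i$. Hence, by **D1**, a wrong decision has conditional probability at most $p$ whenever $X^{ij}\ge R$.

Suppose first that both bounds in **D2** hold. Choose $n_0$ with $\rho n_0/2\ge u+B+1+R$. During the first $n_0$ steps, $X^{ij}\ge-u-n_0$ and $X^{lj}\le u+n_0$ for $l\ne i$. By **D1** and **D2**, each of these steps has $\xi_n=0$ with conditional probability at least

$$d=\min\{\delta(u+n_0+R),1/2\}.$$

Lemma 1 applies with $\mathcal G_n=\mathcal F^*_{t+n}$. On the event it provides, $\theta<\infty$ gives $W^c$, and $\theta=\infty$ gives $A$ by (13). So $\Pr(A\cup W^c\mid\mathcal F_t)\ge qd^{n_0}/2$.

Suppose instead that the switching is independent, and put $n_1=u+B+1+R$. With conditional probability at least $(\rho\min\{\delta(u+R),1/2\})^{n_1}$, the next $n_1$ blocks all come from source $i$ and predictor $j$ rejects none of them. Then either $W$ is violated or $X^{ij}_{t+n_1}\ge B+1+R$. In the latter case, the preceding argument applies from time $t+n_1$ with $n_0=0$, and so does not use the upper bound in **D2**. This proves the claim.

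On $W\cap\{X_t^{ij}\to\infty\}$, the conditional probability of a wrong decision tends to zero. So there are $o(t)$ wrong decisions, $N_t^{lj}/t\to\pi_l\mathbf 1(l=i)$, and $X_t^{ij}/t\to\pi_i$. Part 1 is the case $j=1$, $u=0$, $I=\{1,\dots,K\}$, in which $W$ is certain.

If $\varepsilon$ is summable, then $\sum_t\varepsilon(\pi_it/2)<\infty$, so only finitely many decisions are wrong. After a finite time, the blocks offered to predictor $j+1$ are exactly those from $I\setminus\{i\}$. There are countably many choices of $(j,I,u)$, so the claim holds for all of them simultaneously. Part 2 follows by induction on $j$. If $m=K$, the last predictor accepts the remaining source by definition. ∎

### A.7 Proof of Theorem 6

Put $\varphi(x)=1-\varepsilon(x)/2$ for $x\ge0$. For $n\ge1$ put $\varphi(-n)=b_n$, where $0<b_n\le\varepsilon(n)/2$ will be chosen below. Then **D1** holds. Since $0<\varphi<1$ at every integer, **D2** holds for a suitable $\delta$.

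Realize all decisions with independent uniform random variables, one for each block and predictor. Consider an auxiliary process, built from the same variables, in which predictors $j<m$ reject every block from sources $2,\dots,K$. Its counts $\tilde N_t^{1j}$ do not depend on the $b_n$.

Suppose that infinitely many source 1 blocks are offered to a predictor $j<m$. The $n$-th of them is accepted with conditional probability at least $1/2$, and rejected with conditional probability at least $\varepsilon(n)/2$. Since $\sum\varepsilon(n)=\infty$, both outcomes occur infinitely often. By induction on $j$, we get $\tilde N_t^{1j}\to\infty$ a.s. for every $j<m$.

Thus the number $T_n$ of pairs $(t,j)$ with $t\ge0$, $j<m$ and $\tilde N_t^{1j}=n$ is a.s. finite. Choose $b_n$ so small that $\Pr(b_nT_n>2^{-n})\le2^{-n}$. Then $\sum_{n\ge1}b_nT_n<\infty$ a.s.

Condition on the source sequence and on the variables attached to source 1 blocks. The true process then coincides forever with the auxiliary one with probability

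$$\prod_{t:\,Z_t\ne1}\ \prod_{j<m}\bigl(1-\varphi(-\tilde N_{t-1}^{1j})\bigr).$$

Every factor is positive, and the subtracted terms sum to at most $T_0+\sum_{n\ge1}b_nT_n<\infty$. The product is therefore a.s. positive. When the two processes coincide, all blocks of sources $2,\dots,K$ go to predictor $m$. ∎
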